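# One-bit Compressed Sensing on Manifolds With an Unknown Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately a signal on a known $d$-dimensional manifold can be reconstructed from $m$ dithered one-bit measurements when the decoder sees neither the matrix nor the thresholds. It knows only their distribution, that of the noise, and the bit strings of $K$ calibration signals. Let the manifold be closed and $C^2$, with $d\ge2$, bounded volume and reach bounded below. For subgaussian measurements, small noise level $\sigma$, and calibration signals consisting of a coarse net and random samples, we obtain an expected error of order $1/m+\sqrt{(\sigma+K^{-2/(d+1)})/m}$ in every ambient dimension. The decoder tolerates adversarial bit flips. For Gaussian measurements and noise in high ambient dimension, we prove that this rate is minimax optimal over all decoders and all non-adaptive choices of calibration signals on the manifold. In that setting, without noise, order $m^{(d+1)/2}$ calibration signals are necessary and sufficient to reach the rate $1/m$ of a known sensor.**

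## I. Introduction

Let $\mathcal M$ be a $d$-dimensional manifold in the unit ball of $\mathbb R^D$, and let $x\in\mathcal M$ be observed through
$$y(x)=\operatorname{sign}(Ax+\nu+\tau)\in\{-1,1\}^m, \tag{1}$$
with a random matrix $A$, noise $\nu$ and random thresholds $\tau$. We call $(A,\tau)$ the *sensor*. Dirksen, Iwen, Krause-Solberg and Maly [1], building on [2], reconstruct $x$ in two steps from a geometric multi-resolution analysis (GMRA) [3] of $\mathcal M$. They first compare $y(x)$ with a stored table of the bit strings of the GMRA centers. They then project a multiple of $A^Ty(x)$ onto the plane attached to the best matching center.

Only the second step needs the sensor, since the table can be recorded by feeding the centers to the device. This raises the question whether the table can replace the sensor altogether. Optical random projectors, for example, have a matrix whose distribution is approximately known but whose entries are expensive to measure [4].

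Suppose therefore that, instead of $(A,\tau)$, the decoder receives calibration signals $c_1,\dots,c_K$ and the table
$$q_k=\operatorname{sign}(Ac_k+\nu_k+\tau),\qquad k=1,\dots,K. \tag{2}$$
Let $\sigma$ be the noise level, and let a fraction $\beta$ of the bits of $y(x)$ be corrupted. For closed $C^2$-manifolds with $d\ge2$ and controlled reach and volume, known distributions, small $\sigma$ and a large constant dithering range, our answer is the rate
$$\beta+\frac1m+\sqrt{\frac{\sigma+K^{-2/(d+1)}}{m}}. \tag{3}$$
Thus not knowing the sensor costs as much as analog noise of level $K^{-2/(d+1)}$.

- Theorem III.4 attains (3) for subgaussian rows, using a net of constant size and random calibration signals. No relation between $K$ and $D$ is required.
- Theorem III.7 shows that, for Gaussian rows, the noise-free table of any well-spread set of centers gives (3) up to a logarithm, on average over $x$.
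- Theorem III.8 shows that, for Gaussian rows and noise and $D\gtrsim K^{(d-1)/(d+1)}\log^4(em)$, there is a manifold on which no decoder and no non-adaptive choice of $c_k\in\mathcal M$ improves on (3).

For a known sensor, the error bounds of [1] decay at best like $m^{-1/2}$. The rate $1/m$ is attained up to logarithms for various signal sets in [5]–[7], and a term like $\sqrt{\sigma/m}$ is familiar from binary regression [8]. Blind calibration as in [9] treats a few unknown parameters per row. In [10] a network is trained for one-bit recovery with an unknown matrix, and [11] studies the opposite problem of known sensors and an unknown signal set.

We know of no earlier error rates for the problem (1)–(2), and the available tools fall short of (3). The nearest center has error of order at least $K^{-1/d}$. Hamming distances to neighbouring centers, used for trilateration, fluctuate by $\sqrt{K^{-1/d}/m}$. Learning each row as a halfspace leaves a fraction $D/K$ of wrong bits [12]. Learning its trace on $\mathcal M$ as a $C^2$ boundary suggests the fraction $K^{-2/(d+1)}$ [13], but a robust decoder would pay this fraction in full. Our decoder makes the errors of different rows cancel.

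## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(z,r)$ for closed balls and $d_H$ for the Hamming distance, and we set $\operatorname{sign}(0)=1$. Throughout, $d\ge2$ and $\mathcal M\subset\mathcal B(0,1)$ is a compact $d$-dimensional $C^2$-manifold without boundary, with volume at most $V$ and reach at least $\rho$. By [14, Theorem 4.18], the last condition means that
$$\operatorname{dist}(z-x,T_x)\le\|z-x\|^2/(2\rho)\qquad\text{for all }x,z\in\mathcal M,$$
where $T_x$ is the tangent space at $x$.

The rows of $A$ are i.i.d. copies of an isotropic vector $a$ with $\|\langle a,v\rangle\|_{L_p}\le L\sqrt p\,\|v\|$ for all $v$ and $p\ge1$. The thresholds are i.i.d. uniform on $[-\lambda,\lambda]$, where $\lambda\ge1$. The entries of $\nu$ are i.i.d., and so are those of $\nu_1,\dots,\nu_K$, possibly with a different law. Both noise laws have second moment at most $\sigma^2$. The table is *noise-free* if all $\nu_k$ vanish. All these variables are independent, and the decoder knows their laws.

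Most arguments concern a single row. We then use $y(x),q_k,\nu,\nu_k,\tau$ for the entries in that row and put $Q=(q_1,\dots,q_K)$. If $(X,Y)$ is independent of $\tau$, then
$$\mathbb P\big(\operatorname{sign}(X+\tau)\ne\operatorname{sign}(Y+\tau)\big)\le\frac{\mathbb E|X-Y|}{2\lambda},\qquad \mathbb P(|X+\tau|\le|Y|)\le\frac{\mathbb E|Y|}{\lambda}. \tag{4}$$
Constants $c,C$, and those hidden in $\lesssim$ and $\simeq$, may depend on $d,\rho,V,L,\lambda$ and on the numbers $K_0,p_0$ introduced below. They never depend on $D$.

We use the following standard consequence of positive reach [15], [16]. There is $r_0\in(0,1]$, depending only on $\rho$, such that each $x\in\mathcal M$ has a $C^1$ map $g_x:T_x\cap\mathcal B(0,r_0)\to T_x^\perp$ with
$$g_x(0)=0,\qquad\|Dg_x(u)\|\le\|u\|/r_0,$$
whose graph $\{x+u+g_x(u)\}$ lies in $\mathcal M$ and contains $\mathcal M\cap\mathcal B(x,r_0)$.

**Lemma II.1.** *Let $x\in\mathcal M$. For $r\ge\varepsilon$, an $\varepsilon$-separated subset of $\mathcal M\cap\mathcal B(x,r)$ has at most $C(r/\varepsilon)^d$ points. For $s\le r_0$,*
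$$\mathbb E\sup_{\|u\|\le s}|\langle a,g_x(u)\rangle|\lesssim s^2,\qquad \mathbb E\sup_{z\in\mathcal M\cap\mathcal B(x,s)}|\langle a,z-x\rangle|\lesssim s.$$

*Proof:* The charts are bi-Lipschitz, and by the volume bound a constant number of them cover $\mathcal M$. This gives the first claim. The two suprema are taken within images of a $d$-dimensional ball of radius $s$, under maps that vanish at $0$ and have Lipschitz constants $s/r_0$ and $2$. Dudley's inequality gives the bounds. ■

The decoder accesses $\mathcal M$ through the following objects.

**Definition II.2.** *A* $\theta$-system of centers *is a finite set of points within distance $\theta^2$ of $\mathcal M$ whose $\theta$-balls cover $\mathcal M$. An* $\varepsilon$-grid *is a $3\varepsilon$-separated set of points within distance $\varepsilon$ of $\mathcal M$ whose $4\varepsilon$-balls cover $\mathcal M$.*

**Remark II.3.** Any set within Hausdorff distance $\varepsilon$ of $\mathcal M$ contains an $\varepsilon$-grid, namely a maximal $3\varepsilon$-separated subset. A GMRA level built from a $\theta$-net of $\mathcal M$ and tangent discs of radius $\theta$ therefore supplies a $\theta$-system of $K\simeq\theta^{-d}$ centers, and an $\varepsilon$-grid for every $\varepsilon\ge C\theta^2$. These requirements are somewhat stronger than the axioms in [1], which allow centers at distance of order $\theta$ from $\mathcal M$.

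From now on $U$ is an $\varepsilon$-grid with $1/m\le\varepsilon\le1$. If $\mathcal M$ is known, one takes $\varepsilon=1/m$. Moving the points of $U$ to nearest points of $\mathcal M$ and applying Lemma II.1 gives
$$|U\cap\mathcal B(x,r)|\lesssim(rm)^d\qquad(x\in\mathcal M,\ r\ge\varepsilon). \tag{5}$$

## III. Main Results

We call the first $K_0$ calibration signals *anchors*. They will form a coarse net of $\mathcal M$, so $K_0$ can be taken constant. The *fingerprint* of $w\in\{-1,1\}^m$ is
$$\Phi(w)=\tfrac1m\big(d_H(w,q_k)\big)_{k\le K_0}.$$
Comparing $\Phi(y(x))$ with its expectation locates $x$ only to within $m^{-1/2}$. Most of this fluctuation, however, can be predicted from the rest of the table. We draw a second sensor from the conditional law given the table and compare with its fingerprints instead. The second sensor reproduces most bits of $y(x)$, and by symmetry its mistakes have mean zero. This combines the Gibbs predictor of learning theory [17] with the method of simulated moments [18].

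---

**Algorithm 1: Replica decoding**

**Input:** The calibration signals, the table, $U$, and a possibly corrupted string $y_c$.

I. (Offline) Independently for each row, draw $(a',\tau')$ from the conditional law of $(a,\tau)$ given that row $Q$ of the table. Draw a fresh copy $\nu'$ of $\nu$ and put $y'(z)=\operatorname{sign}(A'z+\nu'+\tau')$. Store $\Phi(y'(z))$ for $z\in U$.

II. (Online) Output
$$x^\#\in\arg\min_{z\in U}\|\Phi(y_c)-\Phi(y'(z))\|_\infty .$$

---

For Gaussian rows and Gaussian or vanishing table noise, the conditional law is log-concave, so standard samplers apply [19]. We do not analyze the offline cost further. Step II is a nearest neighbor query in constant dimension. A constant-factor approximate answer suffices in the proofs and can be found in time $O(\log|U|)$ [20], which makes the online cost $O(m+D)$.

We first show that expected fingerprints separate points at a linear rate.

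**Lemma III.1.** *There are $\lambda_0,r_1,\kappa>0$, depending only on $L$ and $\rho$, with the following property. Assume*
$$\lambda\ge\lambda_0,\qquad\sigma\le r_1,\qquad\mathcal M\subset\bigcup_{k\le K_0}\mathcal B(c_k,r_1). \tag{6}$$
*Let $x\in\mathcal M$, $z\in\mathcal B(0,2)$ and $\delta=\|z-x\|>0$, and suppose $\operatorname{dist}(z,\mathcal M)\le\kappa\delta/2$. Then for some $k\le K_0$ the single-row variable $\xi=1_{\{y(z)\ne q_k\}}-1_{\{y(x)\ne q_k\}}$ satisfies*
$$\mathbb E\xi\ge\kappa\delta/\lambda,\qquad\mathbb E\xi^2\le\delta/\lambda .$$

*Proof:* Put $\kappa=1/(32L^2)$, $\lambda_0=4/\kappa$, $r_2=\kappa r_0/5$, $r_1=\kappa r_2/3$ and $v=(z-x)/\delta$. We have
$$\xi=1_{\{y(x)\ne y(z)\}}-2\cdot1_E,\qquad E=\{y(x)\ne y(z)=q_k\},$$
so (4) gives the bound on $\mathbb E\xi^2$.

By Hölder's inequality, $\mathbb E|\langle a,v\rangle|\ge1/(4L^2)=8\kappa$. Except with probability $13/\lambda^2\le\kappa^2$, both $\langle a,x\rangle+\nu$ and $\langle a,z\rangle+\nu$ lie in $[-\lambda,\lambda]$. Integrating over $\tau$ on this event, and using Cauchy–Schwarz on its complement, gives
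$$\mathbb P(y(x)\ne y(z))\ge7\kappa\delta/(2\lambda).$$
It remains to find $k$ with $\mathbb P(E)\le\kappa\delta/\lambda$.

If $\delta\ge r_2$, take an anchor within $r_1$ of $x$. Then $\mathbb P(E)\le\mathbb P(y(x)\ne q_k)\le(r_1+2\sigma)/(2\lambda)\le\kappa\delta/\lambda$.

If $\delta<r_2$, the chart at $x$ gives $\operatorname{dist}(v,T_x)\le\kappa/2+2r_2/r_0$. Let $u$ be the projection of $-r_2v$ onto $T_x$. Then $x+u+g_x(u)$ is within $\kappa r_2$ of $x-r_2v$. Hence there is an anchor $c_k=x-r_2v+e$ with $\|e\|\le\kappa r_2+r_1$. On $E$, the two increments
$$\delta\langle a,v\rangle\qquad\text{and}\qquad-r_2\langle a,v\rangle+\langle a,e\rangle+\nu_k-\nu$$
have the same sign. This forces $r_2|\langle a,v\rangle|\le|\langle a,e\rangle+\nu_k-\nu|$, a condition not involving $\tau$. Integrating over $\tau$ yields
$$\mathbb P(E)\le\frac{\delta}{2\lambda}\cdot\frac{\|e\|+2\sigma}{r_2}\le\frac{\kappa\delta}{\lambda}.\qquad■$$

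For fixed calibration signals, we measure the quality of the table at $x$ by the best error in predicting one bit from its row:
$$\eta(x)=\min_{\hat y}\mathbb P\big(y(x)\ne\hat y(Q)\big).$$
Adding calibration signals can only decrease $\eta(x)$. The next lemma shows that $\eta(x)$ enters the error as a variance.

**Lemma III.2.** *Fix calibration signals and assume (6). Let $x\in\mathcal M$ and $t\ge1$. With probability at least $1-Ce^{-t}$, for every input $y_c$,*
$$\|x^\#-x\|\lesssim\varepsilon+\frac{d_H(y_c,y(x))}m+\frac tm+\sqrt{\frac{t\,\eta(x)}m}.$$

*Proof:* In each row, $(Q,y'(\cdot))$ has the same law as $(Q,y(\cdot))$. Comparing both bits with the optimal predictor gives $\mathbb P(y(x)\ne y'(x))\le2\eta(x)$. Therefore $1_{\{y(x)\ne q_k\}}-1_{\{y'(x)\ne q_k\}}$ has mean zero and variance at most $2\eta(x)$.

Fix $\tilde x\in U$ within $4\varepsilon$ of $x$. By Bernstein's inequality and (4), with probability at least $1-Ce^{-t}$,
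$$\|\Phi(y(x))-\Phi(y'(x))\|_\infty\lesssim\frac tm+\sqrt{\frac{t\eta(x)}m},\qquad\|\Phi(y'(\tilde x))-\Phi(y'(x))\|_\infty\lesssim\varepsilon+\frac tm. \tag{7}$$

Let $r=C(\varepsilon+t/m)$ with $C$ large. Lemma III.1 applies to every $z\in U$ with $\|z-x\|\ge r$. For each such $z$, Bernstein's inequality gives
$$\|\Phi(y'(z))-\Phi(y'(x))\|_\infty\ge c\|z-x\| \tag{8}$$
except with probability $\exp(-cm\|z-x\|)$. By (5), these probabilities sum to at most $C\sum_{i\ge0}(2^irm)^d\exp(-c2^irm)\le Ce^{-t}$.

Assume (7) and all the inequalities (8). Either $\|x^\#-x\|<r$, or (8) and the minimality of $x^\#$ give
$$c\|x^\#-x\|\le2\|\Phi(y_c)-\Phi(y'(x))\|_\infty+\|\Phi(y'(\tilde x))-\Phi(y'(x))\|_\infty .$$
Since $\|\Phi(y_c)-\Phi(y(x))\|_\infty\le d_H(y_c,y(x))/m$, the claim follows from (7). ■

To bound $\eta(x)$ we may use any predictor. Ours rest on a fact that is immediate from the separation theorem: a finite set meeting all $2^d$ closed orthants has $0$ in its convex hull. We call the calibration *random* if $K\ge2K_0$ and $c_{K_0+1},\dots,c_K$ are i.i.d., independent of everything else, with a density at least $p_0>0$ with respect to the volume on $\mathcal M$.

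**Lemma III.3.** *For random calibration, $x\in\mathcal M$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\eta(x)\lesssim\sigma+(t/K)^{2/(d+1)}.$$

*Proof:* We show that $n$ random points give
$$\mathbb E\eta(x)\lesssim\sigma+n^{-2/(d+1)}. \tag{9}$$
The lemma follows by splitting the points into $\lceil t\rceil$ groups, applying Markov's inequality to each, and using the best group. If there are fewer than $\lceil t\rceil$ points, it is trivial.

Put $s=r_0n^{-1/(d+1)}$. By the density bound, we may regard each point as *marked* independently with probability $cs^d$, in such a way that marked points have the form $x+u_k+g_x(u_k)$ with $u_k$ uniform in $T_x\cap\mathcal B(0,s)$. The predictor reads the marked points in order. It stops as soon as $0$ lies in the convex hull of the $u_k$ that carry one and the same bit, and it returns that bit.

Condition on $(a,\tau)$. Let $\alpha$ be the projection of $a$ onto $T_x$, and put
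$$b=\langle a,x\rangle+\tau,\qquad R=\sup_{\|u\|\le s}|\langle a,g_x(u)\rangle|,\qquad h=|b|-R.$$
Suppose $h>4\sigma$ and $b>0$; the case $b<0$ is symmetric. The bit of a marked point is the sign of a number that is at least $h+\langle\alpha,u_k\rangle+\nu_k$. Call the point *good* if $|\langle\alpha,u_k\rangle|\le h/2$ and $|\nu_k|<h/2$. Call it *bad* if $|\nu_k|\ge h+|\langle\alpha,u_k\rangle|$.

Choose an orthonormal basis of $T_x$ with first vector parallel to $\alpha$. Good points carry the bit $+1$, so the predictor has stopped once every orthant has received one. If it returns $-1$, it has read a point with bit $-1$ and $\langle\alpha,u_k\rangle\ge0$, and such a point is bad. Thus it returns $+1$ unless some orthant receives no good point, or a bad point precedes the first good point of some orthant.

The function $G(r)=\mathbb P(|\langle\alpha,u_k\rangle|\le r)$ is concave on $[0,\infty)$ and at least $\min\{1,r/(s\|\alpha\|)\}$. A marked point is good and lies in a given orthant with probability at least $2^{-d-1}G(h/2)$. It is bad with probability at most
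$$\mathbb E\big[G(|\nu_k|)1_{\{|\nu_k|\ge h\}}\big]\le G(h/2)\,\mathbb E\big[\tfrac{2|\nu_k|}h1_{\{|\nu_k|\ge h\}}\big]\le2G(h/2)\frac{\sigma^2}{h^2}.$$
The predictor therefore fails to return $\operatorname{sign}b$ with conditional probability at most
$$C\sigma^2/h^2+2^d\exp\big(-cns^d\min\{1,h/(s\|\alpha\|)\}\big).$$

Given $a$, the density of $h$ is at most $1/\lambda$. Integrating, and counting $h\le4\sigma$ as failure, bounds the failure probability by
$$C\Big(\mathbb ER+\sigma+\frac{\mathbb E\|\alpha\|}{ns^{d-1}}+e^{-cns^d}\Big)\lesssim\sigma+n^{-2/(d+1)},$$
where we used Lemma II.1. Finally, $\mathbb P(y(x)\ne\operatorname{sign}b)\le\sigma$ by (4). This proves (9). ■

**Theorem III.4.** *Assume (6) and random calibration. Let $x\in\mathcal M$ and $t\ge1$. With probability at least $1-Ce^{-t}$, for every $y_c$ with $d_H(y_c,y(x))\le\beta m$, Algorithm 1 satisfies*
$$\|x^\#-x\|\lesssim\varepsilon+\beta+\frac tm+\sqrt{\frac tm\Big(\sigma+\Big(\frac tK\Big)^{2/(d+1)}\Big)}. \tag{10}$$
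*In particular, for $\varepsilon=1/m$ the expected error is at most a constant times (3). If also $t\ge2d\log m$, then with probability at least $1-Ce^{-t/2}$ the bound (10) holds for all $x\in\mathcal M$ simultaneously, with the same $\nu$ in (1).*

*Proof:* Lemmas III.2 and III.3 give (10), and integrating over $t$ bounds the expectation.

For the last claim we treat discretization as bit corruption, as in [1]. Take an $(r_0/m)$-net of $\mathcal M$ with at most $Cm^d$ points. For a net point $x_0$, a given bit is non-constant on $\mathcal M\cap\mathcal B(x_0,r_0/m)$ with probability at most $C/m$, by (4) and Lemma II.1. Except with probability $e^{-t}$, there are at most $Ct$ such bits. For $x$ in this ball, apply (10) at $x_0$ with $\beta+Ct/m$ in place of $\beta$. A union bound over the net finishes the proof. ■

**Remark III.5.** Small ambient dimension can help. A class of VC-dimension $v$ admits a predictor with error probability $O(v/n)$ after $n$ i.i.d. labelled examples [12], and halfspaces have $v=D+1$. Suppose the table is noise-free and $x$ is drawn from the calibration density. Then $\mathbb E\eta(x)\lesssim\sigma+D/K$. By Lemma III.2, the expected error of the same algorithm obeys (3) with $\min\{K^{-2/(d+1)},D/K\}$ in place of $K^{-2/(d+1)}$.

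We turn to the table of a GMRA. Its centers are deterministic and may leave long thin boxes empty, as a lattice does. The next lemma shows that few such boxes are empty.

**Lemma III.6.** *Choose any points $p_z\in z+[0,1]^d$, $z\in\mathbb Z^d$. Let $n\in\mathbb N$, $0<w\le1$ and $B=[0,w]\times[0,n]^{d-1}$. If $u$ is uniform in $\mathcal B(0,n)$ and $O$ is an independent Haar orthogonal matrix, then*
$$\mathbb P(u+OB\text{ contains no }p_z)\lesssim1/(wn^{d-1}).$$

*Proof:* All these boxes lie inside $(-2dn,2dn)^d$. We may therefore make $\omega=\sum_z\delta_{p_z}$ periodic with period $4dn$ and, at the cost of a constant factor, take $u$ uniform on the corresponding torus.

Put $\Lambda=wn^{d-1}$. Fix a smooth probability density $\phi_0$ supported in $[-1,0]^d$. Writing $v=(v_1,v')$, set
$$\phi(v)=\phi_0(v_1/w,v'/n),\qquad\phi_O=\phi\circ O^T,\qquad f_O=\phi_O*\omega.$$
If the box is empty, then $f_O(u)=0$.

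Fix a real Schwartz function $\chi_0$ with $0\le\hat\chi_0\le1$ and $\hat\chi_0=1$ on the unit ball. Let $\chi=\gamma^{-d}\chi_0(\cdot/\gamma)$. Comparing sum and integral cube by cube gives $|\chi*\omega-1|\le C/\gamma\le1/2$ for a large constant $\gamma$. Hence $\chi*f_O\ge\Lambda/2$ everywhere. Chebyshev's inequality and Parseval's identity for $f_O-\chi*f_O$ give
$$\mathbb P(f_O(u)=0)\le\frac4{\Lambda^2}\sum_{\|\xi\|\ge1/\gamma}|\hat\omega(\xi)|^2\,\mathbb E|\hat\phi_O(\xi)|^2, \tag{11}$$
where $\hat\omega(\xi)$, $\xi\in(4dn)^{-1}\mathbb Z^d$, are the normalized Fourier coefficients.

The function $(\chi_0e^{2\pi i\langle\xi_0,\cdot\rangle})*\omega$ is bounded by a constant, uniformly in $\xi_0$. By Parseval's identity, the sum of $|\hat\omega|^2$ over any unit ball is therefore bounded. The rapid decay of $\hat\phi_0$ gives
$$|\hat\phi(\xi)|^2\lesssim\Lambda^2(1+w\|\xi\|)^{-2}(1+n\|\xi'\|)^{-d}.$$
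Averaging over directions yields $\mathbb E|\hat\phi_O(\xi)|^2\lesssim\Lambda^2(1+w\|\xi\|)^{-2}(n\|\xi\|)^{1-d}$. The shell $i\le\|\xi\|<i+1$ is covered by $C(i+1)^{d-1}$ unit balls. So (11) is at most $Cn^{1-d}\sum_{i\ge0}(1+wi)^{-2}\lesssim1/\Lambda$. ■

**Theorem III.7.** *Assume (6), standard Gaussian rows and a noise-free table. Suppose that the calibration signals contain a $\theta$-system of centers, where $\theta\le1/2$. If $x$ is uniform on $\mathcal M$, independent of the sensor and noise, and $d_H(y_c,y(x))\le\beta m$, then*
$$\mathbb E\|x^\#-x\|\lesssim\varepsilon+\beta+\sqrt{\frac{\sigma+(\theta^d\log(1/\theta))^{2/(d+1)}}m}.$$

*Proof:* Put $s=(\theta^d\log(1/\theta))^{1/(d+1)}$. By Lemma III.2 and Jensen's inequality, it suffices to show that $\eta$ has average at most $C(\sigma+s^2)$. We may assume that $\theta$ is small. Cover $\mathcal M$ by $Cs^{-d}$ balls $\mathcal B(x_0,s)$ with $x_0\in\mathcal M$, and fix one of them. Identify $T_{x_0}$ with $\mathbb R^d$, and write $F(u)=x_0+u+g_{x_0}(u)$ and $n=\lceil s/(3\theta)\rceil$. It is enough to bound the mean of $\eta(F(u))$ for $u$ uniform in $\mathcal B(0,3\theta n)$.

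Tile $[-6d\theta n,6d\theta n]^d$ by cubes of side $3\theta$. For each cube $z$, pick a center within $\theta$ of the image of its midpoint under $F$. Write this center as $x_0+u_z+e_z$ with $u_z\in T_{x_0}$ and $e_z\perp T_{x_0}$. Then $u_z$ lies in the cube, and $e_z$ is within $\theta^2$ of $g_{x_0}(\mathcal B(0,Cs))$. Let $R$ be the supremum of $|\langle a,e\rangle|$ over this image and all $e_z$. By Lemma II.1,
$$\mathbb ER\lesssim s^2+\theta^2\sqrt{\log(en)}\lesssim s^2.$$

For $x=F(u)$, predict $+1$ if and only if $u$ lies in the convex hull of the $u_z$ carrying the bit $+1$. Let $b=\langle a,x\rangle+\tau$, let $\alpha$ be the projection of $a$ onto $T_{x_0}$, and let $W$ be the least $w$ such that
$$u\in\operatorname{conv}\{u_z:|\langle\alpha,u_z-u\rangle|\le w\|\alpha\|\}.$$
The bit of the center in cube $z$ is the sign of a number within $2R$ of $b+\langle\alpha,u_z-u\rangle$. So the prediction is $-1$ if $b<-2R$, and it is $+1$ if $b>2R+W\|\alpha\|$. Since $W$ is independent of $\|\alpha\|$, (4) gives
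$$\mathbb E\eta(F(u))\lesssim\sigma+s^2+\mathbb EW.$$

The $2^d$ cubes diagonally adjacent to the cube of $u$ show that $W\le6\sqrt d\,\theta$. Complete $\alpha/\|\alpha\|$ to a Haar frame and apply Lemma III.6 in each orthant of that frame. This gives $\mathbb P(W>3\theta w)\lesssim1/(wn^{d-1})$ for $w\le1$. Hence $\mathbb EW\lesssim\theta n^{1-d}\log(en)\lesssim s^2$. ■

For $\sigma=\beta=0$, a single GMRA level as in Remark II.3 with $K\gtrsim m^{(d+1)/2}\log(em)$ centers thus gives mean error $O(1/m)$ without access to the sensor.

It remains to prove optimality. The manifold below carries small bumps in many orthogonal directions. Changing the component of a row along one bump moves its hyperplane near $x$, often without changing the table. Bumps on several scales ensure that some such move is nearly always available.

**Theorem III.8.** *There are $c,C>0$, depending only on $d$, with the following property. Let the rows be standard Gaussian, let $\nu$ have $N(0,\sigma^2)$ entries, and let $\sigma,\beta\in[0,1]$. For all $m,K\ge1$ and $D\ge C\log^4(em)$, there exist a manifold $\mathcal M\subset\mathcal B(0,1)$, with reach at least $1/6$ and volume at most that of the unit $d$-sphere, and a randomized rule corrupting at most $\beta m$ bits, such that the following holds. For all $c_1,\dots,c_K\in\mathcal M$, every decoder $\hat x$ based on $\mathcal M$, the $c_k$, the table and $y_c$ satisfies*
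$$\mathbb E\|\hat x-x\|\ge c\left(\beta+\frac1m+\sqrt{\frac1m\Big(\sigma+\min\Big\{K^{-2/(d+1)},\frac D{K\log^4(em)}\Big\}\Big)}\right),$$
*where $x$ is uniform on $\mathcal M$ and independent of the sensor and noise.*

*Proof:* All constants in this proof depend only on $d$. We choose small constants $\gamma_0,\gamma_1,\gamma_2$, in this order. Put
$$N=\frac{\gamma_2D}{\log^4(em)}\ge1,\qquad s^2=\min\{K^{-2/(d+1)},N/K\},$$
$$s_l=2^{-l}s,\qquad h_l=\gamma_08^{-l}s^2,\qquad\delta_*=\gamma_0\gamma_1s/\sqrt m .$$

*Step 1: the manifold.* Let $S\subset\mathbb R^{d+1}$ be the sphere of radius $1/2$ about $0$. We take $\mathcal M=F(S)$ with $F(u)=(u,f(u))$. If $s\sqrt m<1$, take $f=0$. In that case $s/\sqrt m<1/m$, and Step 2 alone proves the theorem.

Otherwise let $\ell\ge0$ be the last index with $h_\ell\ge\delta_*$, so that $\ell+1\lesssim\log(em)$. For $0\le l\le\ell$, let $Z_l$ be a maximal $s_l$-separated subset of $S$. Color $Z_l$ greedily so that points of equal color are at distance at least
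$$\Delta_l=5s_l\big(N(l+1)^3\big)^{1/d}.$$
This uses at most $CN(l+1)^3$ colors. Fix a smooth $\psi:\mathbb R^{d+1}\to[0,1]$ that equals $1$ on $\mathcal B(0,1)$ and vanishes outside $\mathcal B(0,2)$. For each level and color, let $f$ have the coordinate
$$h_l\sum_{v\in Z_l\text{ of that color}}\psi\big((u-v)/s_l\big).$$
The terms of this sum have disjoint supports. There are at most $CN(\ell+1)^4\le D-d-1$ coordinates, and we pad with zeros.

At each point a bounded number of bumps per level are active, and $\sum_lh_l/s_l^2\le2\gamma_0$. For small $\gamma_0$, the norms of $f$, $Df$ and $D^2f$ are therefore at most $1/2$. Hence $\mathcal M\subset\mathcal B(0,1)$ and
$$\|u-u'\|\le\|F(u)-F(u')\|\le2\|u-u'\|,$$
which gives the volume bound. Taylor's formula gives $\operatorname{dist}(F(u')-F(u),T_{F(u)})\le3\|u-u'\|^2$ on $S$, so the reach is at least $1/6$.

*Step 2: reduction to two points, and the standard terms.* Let $(u,u')$ be a rotation-invariant random pair on $S$ with $\|u-u'\|=\delta$, and put $x=F(u)$ and $x'=F(u')$. The pair is exchangeable, and the law of $x$ is at most $2^d$ times the uniform law on $\mathcal M$. By Le Cam's two-point argument, the mean error is at least $2^{-d}\delta/4$ whenever the laws of the decoder's input under $x$ and $x'$ have mean total variation distance at most $1/2$. For $m$ independent rows, this distance is at most $\sqrt m\,H$, where $H$ is the Hellinger distance for one row.

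First take $\delta=\frac12\max\{\beta,1/m\}$. By (4) and Markov's inequality, $d_H(y(x),y(x'))\le\beta m$ with probability at least $1/2$. On this event let the adversary transmit $y(x)$ or $y(x')$ according to a fair coin. This gives the terms $\beta$ and $1/m$. For the other terms we use no corruption.

Next let $\sigma>0$ and reveal the sensor. Let $\Psi$ be the standard normal distribution function. The curve $(\sqrt\Psi,\sqrt{1-\Psi})$ has a square integrable derivative, so integration over $\tau$ gives $H^2\lesssim\mathbb E\langle a,x-x'\rangle^2/\sigma\lesssim\delta^2/\sigma$. We may thus take $\delta=c\sqrt{\sigma/m}$.

From now on $\delta=\delta_*$. It suffices to prove $\mathbb EH\lesssim\delta/s$ with a constant independent of $\gamma_1$ and $\gamma_2$.

*Step 3: calibration signals that see a given coordinate.* Write $c_k=F(u_k)$. Let $e_l$ be the basis vector of the coordinate belonging to a point of $Z_l$ nearest to $u$. Then $\langle e_l,x\rangle=h_l$ and $0\le\langle e_l,c_k\rangle\le h_l$. Define
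$$I_l=\{k:\langle e_l,c_k\rangle\ne0\},\qquad\Sigma_l=\sum_{k\in I_l}\|u_k-u\|^{-1},\qquad\Sigma_{-1}=1/h_0.$$

If $k\in I_l$, then $u$ is within $s_l$ of a point $v\in Z_l$ that has the same color as one of the boundedly many $v_0\in Z_l\cap\mathcal B(u_k,2s_l)$. Integrate $\|u_k-u\|^{-1}$ over these $u$. The case $v=v_0$ contributes at most $Cs_l^{d-1}$. For the other $v$ we have $\|u_k-u\|\ge\frac25\|v-v_0\|$. They are $\Delta_l$-separated, so summing over dyadic shells bounds their contribution by
$$Cs_l^d\sum_{v\ne v_0}\|v-v_0\|^{-1}\lesssim(s_l/\Delta_l)^d.$$
Both estimates use $d\ge2$. By the choice of $s$,
$$\mathbb E\Sigma_l\lesssim K\Big(s_l^{d-1}+\frac1{N(l+1)^3}\Big)\lesssim\frac1{s^2(l+1)^3},\qquad0\le l\le\ell. \tag{12}$$

*Step 4: the Hellinger distance.* Fix the pair $(x,x')$ and consider one row. Let $b,b',b_k$ be the quantities inside the sign in $y(x),y(x'),q_k$, and let $B=\{y(x)\ne y(x')\}$. For an outcome $o=(q,\pm1)$, let $p(o)$ and $p'(o)$ be the probabilities that $(Q,y(x))=o$ and $(Q,y(x'))=o$. Then
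$$|p(o)-p'(o)|\le\mathbb P(B,\,Q=q)\le p(o)+p'(o). \tag{13}$$

Call level $l\le\ell$ *free* if $|b_k|>h_l$ for all $k\in I_l$, and declare level $\ell+1$ free. Put
$$\zeta=\langle a,x'-x\rangle/\|x'-x\|,\qquad a_l=\langle a,e_l\rangle,\qquad a_{\ell+1}=0.$$
Partition $B$ into events $B_{l,n}$, $n\ge1$, on which $l$ is the first free level and $n-1\le\max\{|\zeta|,|a_l|\}<n$. On $B_{l,n}$ we have $|b|\le|b-b'|\le2n\delta$. We claim that
$$\mathbb P(B_{l,n},\,Q=q)\lesssim ne^n\frac\delta{h_l}\big(p(o)+p'(o)\big), \tag{14}$$
$$\mathbb P(B_{l,n})\lesssim n^2e^{-(n-1)^2/4}\,\delta\,h_l\,\Sigma_{l-1}. \tag{15}$$

If $5n\delta>h_l$, which includes $l=\ell+1$, then (14) follows from (13). Otherwise translate the event by
$$a\mapsto a\pm\frac{5in\delta}{h_l}\,e_l,\qquad1\le i\le\Big\lfloor\frac{h_l}{5n\delta}\Big\rfloor,$$
with the sign taken from $o$. Since level $l$ is free, $Q$ does not change. The value $b$ moves by $\pm5in\delta$, so the translates are disjoint and lie in $\{(Q,y(x))=o\}$. Each translation lowers the Gaussian density by a factor of at most $e^{n+1/2}$. Summing over $i$ proves (14).

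For (15), integrate first over $\tau$. The condition $|b|\le2n\delta$ contributes a factor of at most $2n\delta$, which with the Gaussian tail bound settles $l=0$. If $l\ge1$, level $l-1$ is not free. So for some $k\in I_{l-1}$,
$$|\langle a,c_k-x\rangle+\nu_k-\nu|=|b_k-b|\le h_{l-1}+2n\delta\le24nh_l .$$
This condition does not involve $\tau$. For jointly Gaussian standard variables $G_1,G_2$ and an interval $J$,
$$\mathbb P(G_1\in J,\ |G_2|\ge r)\lesssim|J|e^{-r^2/4},$$
because the planar Gaussian density is at most $e^{-r^2/4}e^{-\|z\|^2/4}$ on $\{\|z\|\ge r\}$. Apply this conditionally on the noise, with $G_1=\langle a,c_k-x\rangle/\|c_k-x\|$ and $G_2$ equal to $\zeta$ or $a_l$. Since $\|c_k-x\|\ge\|u_k-u\|$, summing over $k$ proves (15).

Finally, $H^2\le\sum_o(p(o)-p'(o))^2/(p(o)+p'(o))$. By (13), the triangle inequality in this weighted $\ell_2$-norm, (14) and (15),
$$H\lesssim\sum_{l,n}\Big(ne^n\frac\delta{h_l}\,\mathbb P(B_{l,n})\Big)^{1/2}\lesssim\delta\sum_{l=-1}^{\ell}\Sigma_l^{1/2}.$$
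Now (12) gives $\mathbb EH\lesssim\delta/s$. Hence $\sqrt m\,\mathbb EH\le1/2$ for small $\gamma_1$. Taking the largest of the three choices of $\delta$ proves the theorem. ■

**Remark III.9.** By conditioning, Theorem III.8 also covers calibration signals drawn independently of the sensor and of $x$. Under (6), and with $K\ge2K_0$, it matches Theorem III.4 up to constants once $D\gtrsim K^{(d-1)/(d+1)}\log^4(em)$. For a noise-free table, it matches Remark III.5 up to a factor $\log^2(em)$ for all $D\ge C\log^4(em)$. It does not cover calibration signals chosen adaptively or away from $\mathcal M$. We have not optimized the dependence of the constants on $d$.
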